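# Safe Policy Improvement with an Estimated Baseline at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement algorithms fall back on the baseline policy where data is scarce, so an unknown baseline has to be estimated. Simão, Laroche and Tachet des Combes bounded the cost of doing so from $N$ trajectories by a term of order $\frac{R_{\max}}{1-\gamma}\sqrt{(|\mathcal X||\mathcal A|+\log(1/\delta))/N}$. We show that the minimax cost is of order $V_{\max}(|\mathcal X|+\log(1/\delta))/N$, where $V_{\max}\le \frac{R_{\max}}{1-\gamma}$. The upper bound holds with high probability for every stochastic baseline, does not depend on the number of actions, and hides no logarithmic factor. It is attained by tilting the maximum likelihood baseline with its empirical advantage, and no estimate that ignores the rewards can attain it. For the maximum likelihood baseline itself, we obtain a sharp leading term that depends on neither $|\mathcal X|$ nor $|\mathcal A|$. This analysis also closes a logarithmic gap in the minimax theory of imitation learning.

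## 1 Introduction

In batch Reinforcement Learning (RL), a policy is trained on trajectories collected by another policy, the baseline. The new policy often cannot be tested before deployment. One therefore asks for a safe policy improvement: with high probability, it should perform almost as well as the baseline, or better.

Petrik et al. [14] obtain such a guarantee by comparing the two policies in every plausible Markov Decision Process (MDP). Laroche et al. [10] introduced SPIBB, a tractable algorithm that copies the baseline on rarely observed state-action pairs, and Wienhöft et al. [20] sharpened its bound. These methods take the baseline as an input. Sharma et al. [18] train without it, but hand control back to it at execution time.

Simão et al. [19] proposed to substitute the Maximum Likelihood Estimate (MLE) of the baseline, and stated an additional loss of order $\sqrt{|\mathcal X||\mathcal A|/N}$. The actor-critic methods of Cheng et al. [4] and Zhu et al. [22] also dispense with the baseline and allow function approximation. Their guarantees likewise decay as the inverse square root of the sample size.

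The sharpest earlier results on the MLE baseline come from imitation learning. In finite-horizon MDPs, Rajaraman et al. [15] prove a rate $\log N/N$ with no dependence on $|\mathcal A|$. For stochastic baselines, it holds only in expectation and exceeds their lower bound by the factor $\log N$. Foster et al. [6] prove variance-dependent bounds with high probability. These involve the complexity of the policy class, which is about $|\mathcal X||\mathcal A|$ here, and Foster et al. show that a term in $N^{-1/2}$ is unavoidable when imitating a stochastic expert. The recent $1/N$ rates of [17, 21] concern a Kullback–Leibler risk or a regularized objective, rather than the return.

Unlike an imitation dataset, a batch RL dataset contains rewards. *We determine how much safety is lost by not knowing the baseline when these rewards may be used.* We make three contributions:

1. We give a closed-form baseline estimate that loses $O(V_{\max}(|\mathcal X|+\log(1/\delta))/N)$ with probability $1-\delta$ (Section 3). To our knowledge, this is the first high-probability $1/N$ guarantee against an arbitrary unknown stochastic baseline.
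2. We bound the error of the MLE baseline, with a sharp leading term and an optimal bound in expectation. We also prove that SPIBB is safe when run on it (Section 3).
3. We prove matching lower bounds (Section 4).

## 2 Background

This section fixes the setting and recalls the results on which we build.

### 2.1 Preliminaries

The environment is an MDP $M^*$ with a finite set $\mathcal X$ of $S$ non-terminal states, a terminal state $\dagger$, a finite action set $\mathcal A$, rewards in $[-R_{\max},R_{\max}]$ and an initial state $x_0$. Functions of the state vanish at $\dagger$. A path is *feasible* if each of its transitions lies in the support of the dynamics. The discount factor is $\gamma\in(0,1)$. We also allow $\gamma=1$ when feasible paths have bounded length.

Let $V_{\max}>0$ be a known bound on $\sum_t\gamma^t|r_t|$ over all feasible paths from all states. For $\gamma<1$, the choice $R_{\max}/(1-\gamma)$ is always valid. We write $V^\pi$ and $Q^\pi$ for the value functions of $\pi$ in $M^*$, and $\rho(\pi)=V^\pi(x_0)$.

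The dataset $\mathcal D$ consists of $N$ independent complete trajectories of an unknown stationary baseline $\pi_b$, which terminates almost surely. Its transitions $\omega_j=(x_j,a_j,r_j,x'_j)$ are listed in order of collection, with counts $N_{\mathcal D}(x)$ and $N_{\mathcal D}(x,a)$. The MLE baseline is
$$\widehat\pi_b(a|x)=N_{\mathcal D}(x,a)/N_{\mathcal D}(x)$$
on visited states and is uniform elsewhere. The MLE MDP $\widehat M$ uses the empirical transition frequencies and mean rewards. We write $\rho(\pi,\widehat M)$ for performance in $\widehat M$, and $\widehat V,\widehat Q$ for the value functions of $\widehat\pi_b$ in $\widehat M$, set to zero where there is no data.

The symbols $\mathbb E_x,\mathrm{Var}_x,\mathrm{Cov}_x$ refer to one transition $(x,a,r,x')$ drawn from $x$ under $\pi_b$. With a hat, they refer to a uniform draw among the recorded transitions from $x$. Let $K$ be the substochastic kernel of $\pi_b$ on $\mathcal X$, and let
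$$d(x)=\sum_{t\ge0}\gamma^tK^t(x_0,x),\qquad \mu(x)=\sum_{t\ge0}K^t(x_0,x).$$
Then $d\le\mu<\infty$ and $\mathbb E N_{\mathcal D}(x)=N\mu(x)$. Sums and maxima over states, including $\langle f,g\rangle=\sum_xf(x)g(x)$, are restricted to $\{\mu>0\}$. Finally, with $V=V^{\pi_b}$ and $Q=Q^{\pi_b}$, define
$$\sigma^2=\sum_xd(x)\,\mathrm{Var}_x\,Q .$$
This is the discounted analogue of the expert variance of [6]. It vanishes for deterministic baselines and never exceeds $2V_{\max}^2$ (Lemma 3.1).

### 2.2 Approximate Safe Policy Improvement

An algorithm $\alpha$ maps a dataset and an input policy $\pi$ to a new policy. We call it *$(\zeta,\delta)$-safe for $\pi$* if
$$\mathbb P\big(\rho(\alpha(\mathcal D,\pi))\ge\rho(\pi)-\zeta\big)\ge1-\delta .$$
Its output is then a $\zeta$-approximate safe policy improvement over $\pi$. Both $\pi$ and $\zeta$ may depend on $\mathcal D$.

The main theorem of [19] states that if $\alpha$ is $(\zeta,\delta)$-safe for $\pi_b$, then $\rho(\alpha(\mathcal D,\widehat\pi_b))\ge\rho(\pi_b)-\widehat\zeta$ with probability $1-\delta-2\delta'$, where
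$$\widehat\zeta=\zeta+\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{3S|\mathcal A|+4\log(1/\delta')}{2N}}.\tag{1}$$

Two steps of that proof are informal. One treats $\widehat\pi_b$ as independent of the data, which our analysis avoids. The other infers safety for $\widehat\pi_b$ from safety for $\pi_b$, which is false for general $\alpha$ (Section 4.3). We therefore assume that $\alpha$ is safe for the policy it receives, as the proof in [19] requires, and then check this property for specific algorithms.

### 2.3 Concentration Tools

We use three standard facts, in which $\ell>0$.

- **Freedman's inequality** [7]. If martingale differences satisfy $|\xi_j|\le b$ and their conditional variances sum to $W$, then $\mathbb P(|\sum_j\xi_j|>\sqrt{2\nu\ell}+b\ell,\ W\le\nu)\le2e^{-\ell}$.
- **Bernstein's inequality** [3, Theorem 2.10]. If independent variables satisfy $\sum_i\mathbb E|Y_i|^k\le\frac{k!}2\nu b^{k-2}$ for all $k\ge2$, then $\mathbb P(|\sum_i(Y_i-\mathbb EY_i)|>\sqrt{2\nu\ell}+b\ell)\le2e^{-\ell}$.
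- **Nets.** The unit ball of any norm on $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a linear or bilinear form is at most twice its largest absolute value on such nets.

## 3 Baseline Estimates

The analysis rests on four auxiliary lemmas. The difficulty is that the counts, the estimated policy and its value function all depend on the same trajectories. We handle this with inequalities that hold uniformly over spaces of dimension $O(S)$, so that data-dependent functions can be substituted into them.

In the lemmas and proofs of this section, rewards are rescaled so that $V_{\max}=1$. The letter $C$ denotes a universal constant that may change between occurrences. We fix $\delta'\in(0,1)$ and set
$$\epsilon^2=\frac{S+\log(1/\delta')}N .$$
Taking $\ell=CN\epsilon^2$ in Section 2.3 then pays for a union bound over $e^{O(S)}$ events, with total failure probability at most $\delta'/4$.

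Let $(X_t)$ be the chain that starts at $x_0$, moves with kernel $\gamma K$, and is absorbed at $\dagger$ with the remaining probability. Bold symbols $\mathbf E,\mathbf P$ and the norm $\|\cdot\|_2$ refer to auxiliary chains such as this one, with the dataset held fixed. For $U\subset\mathcal X$, let $\tau$ be the first time that $X_t\notin U$, and define
$$d_U(x)=\mathbf E\sum_{t<\tau}\mathbb 1(X_t=x),\qquad p_U=\mathbf P(X_\tau\ne\dagger),\qquad s_U(\phi)^2=\langle d_U,\mathrm{Var}\,\phi\rangle .$$
For a state function $f$, let $\mathcal Lf=f-\gamma Kf$. We use the following functions of a transition:
$$y=r+\gamma V(x'),\qquad y_f=\gamma f(x'),\qquad q_f=\mathbb E[y_f\mid x,a].$$
Note that $Q=\mathbb E[y\mid x,a]$.

The first lemma is deterministic. Part (a) is a stopped form of the identity behind the performance difference lemma [9]. Part (c) extends the usual total variance bound [2].

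**Lemma 3.1.** *For every $U\subset\mathcal X$ and every state function $f$:*

*(a) $f(x_0)=\langle d_U,\mathcal Lf\rangle+\mathbf Ef(X_\tau)$.*

*(b) $s_U(q_f)^2\le s_U(y_f)^2\le2\langle d_U,f\,\mathcal Lf\rangle+p_U\|f\|_\infty^2$.*

*(c) For $\chi\in\{y,Q\}$ and every nonnegative, nondecreasing, adapted process $(m_t)$,*
$$\mathbf E\sum_tm_t\mathrm{Var}_{X_t}\chi\le2\,\mathbf E\sup_tm_t .$$
*In particular, $\sigma^2\le2$ and $\langle d-d_U,\mathrm{Var}\,Q\rangle\le2p_U$.*

*Proof.* (a) Sum $f(X_t)-f(X_{t+1})$ over $t<\tau$ and take expectations, using $\mathbf E\tau<\infty$.

(b) Conditional expectation reduces variance, which gives the first inequality. Since $\gamma^2\le\gamma$,
$$\mathrm{Var}_xy_f\le\gamma K(f^2)(x)-(\gamma Kf(x))^2\le\mathbf E[(f(X_1)-f(x))^2\mid X_0=x].$$
The right side equals $2f(x)\mathcal Lf(x)-\mathcal L(f^2)(x)$. Sum against $d_U$ and apply (a) to $f^2$.

(c) Feasible transitions satisfy $|r|+\gamma|V(x')|\le1$, so $y^2\le2|r|+\gamma V(x')^2$. Hence
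$$\mathrm{Var}_xQ\le\mathrm{Var}_xy\le2\,\mathbb E_x|r|-\mathcal L(V^2)(x).$$
Summing along the chain gives $\mathbf E[\sum_{k\ge t}\mathrm{Var}_{X_k}\chi\mid X_0,\dots,X_t]\le2$. Multiply by $m_t-m_{t-1}$, with $m_{-1}=0$, and sum over $t$. The two special cases are $m_t=1$ and $m_t=\mathbb 1(t\ge\tau,\ X_\tau\ne\dagger)$. ∎

We next control the state counts. Define
$$\eta(x)=\frac{N_{\mathcal D}(x)}{N\mu(x)}-1,\qquad u=\min(|\eta|,1),\qquad G=\{x:\mu(x)>0,\ |\eta(x)|\le\tfrac12\}.$$
Some counts may be very inaccurate. The next lemma shows that the worst count met along a trajectory is nevertheless accurate on average.

**Lemma 3.2.** *With probability at least $1-\delta'/4$, we have $\mathbf E\max_tu(X_t)^2\le C\epsilon^2$, and consequently $p_G\le C\epsilon^2$.*

*Proof.* Let $(Z_t)$ be the states of a fresh baseline trajectory. For a state function $g$, put $Y_g=\sum_tg(Z_t)$ and $B(g)=\max_x\mathbf E[Y_{|g|}\mid Z_0=x]$. Expand $Y_{|g|}^k$ over ordered times and apply the Markov property $k-2$ times, as in Kac's moment formula:
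$$\mathbf EY_{|g|}^k\le k!\,B(g)^{k-2}\,\mathbf EY_{|g|}^2\qquad(k\ge2).$$
The quantity $\langle\mu,g\eta\rangle$ is a centered average of $N$ independent copies of $Y_g$, and it is linear in $g$. Apply Bernstein's inequality on a net for the norm $\epsilon\|Y_{|g|}\|_2+\epsilon^2B(g)$. With probability at least $1-\delta'/4$,
$$|\langle\mu,g\eta\rangle|\le C\big(\epsilon\|Y_{|g|}\|_2+\epsilon^2B(g)\big)\quad\text{for all }g.\tag2$$

Fix a dataset satisfying (2) and a sign $\pm$. Let
$$v=\min(1,\max(0,\pm\eta)),\qquad m_t=\max_{k\ge t}v(Z_k),\qquad g(x)=\mathbf E[m_0-m_1\mid Z_0=x].$$
Then $g\ge0$, and $g$ vanishes where $v$ does. By telescoping, $\mathbf E[Y_g\mid Z_0=x]=\mathbf E[m_0\mid Z_0=x]$, so $B(g)\le1$. Garsia's argument [8] gives
$$\mathbf EY_g^2\le2\,\mathbf E\sum_tg(Z_t)\sum_{k\ge t}g(Z_k)=2\,\mathbf E\sum_tg(Z_t)m_t\le2\,\mathbf E[Y_gm_0],$$
and so $\|Y_g\|_2\le2\|m_0\|_2$.

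On the other hand, $v(Z_t)=m_t$ whenever $m_t>m_{t+1}$. Therefore
$$\pm\langle\mu,g\eta\rangle\ge\langle\mu,gv\rangle=\mathbf E\sum_tm_t(m_t-m_{t+1})\ge\tfrac12\|m_0\|_2^2 .$$
Substituting into (2) gives $\|m_0\|_2^2\le C(\epsilon\|m_0\|_2+\epsilon^2)$, hence $\|m_0\|_2\le C\epsilon$.

The chain $(X_t)$ can be realized by cutting $(Z_t)$ short. Adding the bounds for the two signs thus proves the first claim. The second follows because $u(X_\tau)>1/2$ when the chain leaves $G$ at a non-terminal state. ∎

For a function $\chi$ of a transition, let
$$D_x(\chi)=\frac1N\sum_j\big(\chi(\omega_j)-\mathbb E_x\chi\big),$$
where the sum runs over the first $\lfloor2N\mu(x)\rfloor$ recorded transitions from $x$, or over all of them if there are fewer. No transition is dropped on $G$, so
$$(\widehat{\mathbb E}_x-\mathbb E_x)\chi=\frac{D_x(\chi)}{\mu(x)(1+\eta(x))}\qquad(x\in G).\tag3$$

Let $\mathcal F$ be the space of functions of a feasible transition spanned by $r$, $\mathbb E[r\mid x,a]$, and all $y_f$ and $q_f$. Its dimension is at most $2S+2$, whatever the number of actions. It contains $Q^\pi$ for every $\pi$.

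**Lemma 3.3.** *With probability at least $1-\delta'/4$, the following hold for $\chi\in\{y,Q\}$, all state functions $h$, and all $\phi,\psi\in\mathcal F$:*
$$|\langle h,D(\chi)\rangle|\le C\big(\epsilon\langle\mu,h^2\mathrm{Var}\chi\rangle^{1/2}+\epsilon^2\|h\|_\infty\big),\tag4$$
$$\langle d_G,|(\widehat{\mathbb E}-\mathbb E)\psi|\rangle\le C\big(\epsilon s_G(\psi)+\epsilon^2\|\psi\|_\infty\big),\tag5$$
$$\langle d_G,|(\widehat{\mathrm{Cov}}-\mathrm{Cov})(\phi,\psi)|\rangle\le C\|\phi\|_\infty\big(\epsilon s_G(\psi)+\epsilon^2\|\psi\|_\infty\big).\tag6$$

*Proof.* Fix a deterministic $h$ and any deterministic bounded $\chi$. Whether a transition is retained in $D_x$ is known before its action is drawn. Thus $N\langle h,D(\chi)\rangle$ is a sum of martingale differences bounded by $2\|h\|_\infty\|\chi\|_\infty$. Their conditional variances sum to at most $2N\langle\mu,h^2\mathrm{Var}\chi\rangle$. By Freedman's inequality, with probability at least $1-2e^{-\ell}$,
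$$|\langle h,D(\chi)\rangle|\le2\sqrt{\tfrac\ell N\langle\mu,h^2\mathrm{Var}\chi\rangle}+\tfrac{2\ell}N\|h\|_\infty\|\chi\|_\infty.\tag7$$
The right side of (4) is a deterministic norm in $h$, so a net gives (4).

Now fix $U\subset\mathcal X$ and $\varsigma\in\{\pm1\}^{\mathcal X}$, and take $h=\varsigma d_U/\mu$. Then $|h|\le1$ and $\mu h^2\le d_U$. Write $\phi^\circ=\phi-\mathbb E_x\phi$ on transitions from $x$. We have
$$\mathrm{Var}_x(\phi^\circ\psi^\circ)\le4\|\phi\|_\infty^2\mathrm{Var}_x\psi,\qquad\|\phi^\circ\psi^\circ\|_\infty\le4\|\phi\|_\infty\|\psi\|_\infty .$$
Apply (7) to the linear form $\langle h,D(\psi)\rangle$ and to the bilinear form $\langle h,D(\phi^\circ\psi^\circ)\rangle$. Use nets for the norms $\|\phi\|_\infty$ and $\epsilon s_U(\psi)+\epsilon^2\|\psi\|_\infty$, and a union bound over the $4^S$ pairs $(U,\varsigma)$. All these forms then have norm at most $C$ simultaneously.

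We may now choose $U=G$ and choose the signs after seeing the data. By (3) and $1+\eta\ge1/2$, this gives (5). It also bounds $\langle d_G,|(\widehat{\mathbb E}-\mathbb E)(\phi^\circ\psi^\circ)|\rangle$ by the right side of (6). Finally,
$$(\widehat{\mathrm{Cov}}_x-\mathrm{Cov}_x)(\phi,\psi)=(\widehat{\mathbb E}_x-\mathbb E_x)(\phi^\circ\psi^\circ)-(\widehat{\mathbb E}_x\phi^\circ)(\widehat{\mathbb E}_x\psi^\circ).$$
The last term is controlled by $|\widehat{\mathbb E}_x\phi^\circ|\le2\|\phi\|_\infty$ and (5). ∎

Let $\mathcal E$ be the event on which the conclusions of Lemmas 3.2 and 3.3 hold, so that $\mathbb P(\mathcal E)\ge1-\delta'/2$. From now on $U=G$, and we write $s=s_G$ and $p=p_G$. The last lemma shows that value errors have a small total variance along a trajectory, with no horizon factor.

**Lemma 3.4.** *On $\mathcal E$, we have $s(y_f)\le C\epsilon$ for both $f=\widehat V-V$ and $f=V^{\widehat\pi_b}-V$.*

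*Proof.* In both cases $\|f\|_\infty\le2$, and the Bellman equations give
$$\mathcal Lf(x)=(\widehat{\mathbb E}_x-\mathbb E_x)(\chi+\psi)\qquad(x\in G).\tag8$$
Here $(\chi,\psi)=(y,y_f)$ in the first case and $(\chi,\psi)=(Q,q_f)$ in the second. Put
$$w=s(y_f),\qquad f^*_t=\max_{k\le\min(t,\tau)}|f(X_k)|,\qquad m=\|f^*_\tau\|_2 .$$
Note that $s(\psi)\le w$ and $\|\psi\|_\infty\le2$.

Let $(c_t)$ be any adapted process with $|c_t|\le f_t^*$. Define $g(x)=\mathbf E\sum_{t<\tau}c_t\mathbb 1(X_t=x)$. Let $h=g/(\mu(1+\eta))$ on $G$ and $h=0$ elsewhere. Then $|g|\le2d_G$ and $|h|\le4$. By Cauchy–Schwarz and $d_G\le\mu$,
$$\mu(x)h(x)^2\le4\,\mathbf E\sum_t(f_t^*)^2\mathbb 1(X_t=x).$$
Lemma 3.1(c) therefore gives $\langle\mu,h^2\mathrm{Var}\chi\rangle\le8m^2$. Using (8), (3), (4) and (5),
$$\mathbf E\sum_{t<\tau}c_t\big(f(X_t)-f(X_{t+1})\big)=\langle g,\mathcal Lf\rangle=\langle h,D(\chi)\rangle+\langle g,(\widehat{\mathbb E}-\mathbb E)\psi\rangle\le\Theta,\tag9$$
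where $\Theta=C(\epsilon m+\epsilon w+\epsilon^2)$.

First take $c_t=f(X_t)$ for $t<\tau$. Then (9) and Lemma 3.1(b) give $w^2\le2\Theta+4p$.

Next fix a sign, and let $z_t=\pm f(X_t)$, $\bar z_t=\max(0,z_0,\dots,z_t)$ and $\bar z_{-1}=0$. As in the pathwise proof of Doob's inequality [1], summation by parts gives
$$\sum_{t<\tau}\bar z_t(z_t-z_{t+1})=\sum_{t\le\tau}\bar z_t(\bar z_t-\bar z_{t-1})-\bar z_\tau z_\tau\ge\tfrac12\bar z_\tau^2-\bar z_\tau z_\tau\ge\tfrac14\bar z_\tau^2-z_\tau^2 .$$
Take $c_t=\pm\bar z_t$ in (9), use $\mathbf Ez_\tau^2\le4p$, and add the two signs. This gives $m^2\le8\Theta+32p$.

Since $p\le C\epsilon^2$, we obtain $m^2+w^2\le C(\epsilon(m+w)+\epsilon^2)$. Hence $m+w\le C\epsilon$. ∎

### 3.1 Algorithm and analysis

Our estimate is the *tilted baseline*
$$\widetilde\pi_b(a|x)=\widehat\pi_b(a|x)\left(1+\frac{\widehat Q(x,a)-\widehat V(x)}{4V_{\max}}\right).\tag{10}$$
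The factor in parentheses lies in $[1/2,3/2]$ and has mean one under $\widehat\pi_b(\cdot|x)$, so $\widetilde\pi_b$ is a policy. Computing it takes one policy evaluation in $\widehat M$, with no sample splitting and no tuning to $N$ or $\delta'$. The update is a linear form of reward- or advantage-weighted regression [5, 12, 13]. Our contribution is the following guarantee.

**Theorem 3.5 (Safe policy improvement at the optimal rate).** *There is a universal constant $C$ such that, for every MDP, baseline, $N\ge1$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\rho(\pi_b)-\rho(\widetilde\pi_b)\le\widetilde\Delta:=CV_{\max}\frac{S+\log(1/\delta')}N-\frac{\sigma^2}{16V_{\max}},\tag{11}$$
$$|\rho(\pi_b)-\rho(\widehat\pi_b)|\le\widehat\Delta:=\sigma\sqrt{\frac{2\log(4/\delta')}N}+CV_{\max}\frac{S+\log(1/\delta')}N.\tag{12}$$
*Moreover,*
$$|\rho(\pi_b)-\mathbb E\rho(\widehat\pi_b)|\le CV_{\max}S/N.\tag{13}$$
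*Consequently, if $\alpha$ is $(\zeta,\delta)$-safe for $\widetilde\pi_b$, then $\alpha(\mathcal D,\widetilde\pi_b)$ is a $(\zeta+\widetilde\Delta)$-approximate safe policy improvement over $\pi_b$ with probability at least $1-\delta-\delta'$. The same holds with $\widehat\pi_b$ and $\widehat\Delta$.*

*Proof.* The last assertion follows from (11) and (12) by a union bound. We prove the three inequalities in turn.

**Tilted baseline.** We work on $\mathcal E$. Let $f=V^{\widetilde\pi_b}-V$, $\widetilde Q=Q^{\widetilde\pi_b}=Q+q_f$ and $\widehat y=r+\gamma\widehat V(x')$. Both $\widetilde Q$ and $\widehat y$ belong to $\mathcal F$ and are bounded by one, and $\|f\|_\infty\le2$.

The value $\widehat Q(x,a)$ is the average of $\widehat y$ over the recorded transitions from $(x,a)$. Thus, for $x\in G$, (10) gives
$$V^{\widetilde\pi_b}(x)=\widehat{\mathbb E}_x\widetilde Q+\tfrac14\widehat{\mathrm{Cov}}_x(\widehat y,\widetilde Q).$$
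We also have $\mathcal Lf(x)=V^{\widetilde\pi_b}(x)-\mathbb E_x\widetilde Q$. Since $\widetilde Q$ is a function of $(x,a)$ only, $\mathrm{Cov}_x(y,\widetilde Q)=\mathrm{Cov}_x(Q,\widetilde Q)$. It follows that, on $G$,
$$\mathcal Lf=\underbrace{\tfrac14\mathrm{Cov}(Q,\widetilde Q)}_{\text{gain from tilting}}+\underbrace{e}_{\text{estimation error}},\tag{14}$$
where
$$e=(\widehat{\mathbb E}-\mathbb E)\widetilde Q+\tfrac14(\widehat{\mathrm{Cov}}-\mathrm{Cov})(\widehat y,\widetilde Q)+\tfrac14\mathrm{Cov}(y_{\widehat V-V},\widetilde Q).$$
Bound the first term by (5), the second by (6), and the third by Cauchy–Schwarz and Lemma 3.4. This gives
$$\theta:=\langle d_G,|e|\rangle\le C\big(\epsilon s(\widetilde Q)+\epsilon^2\big).\tag{15}$$

Let $\Sigma=s(Q)^2+s(\widetilde Q)^2$. By (14), $\langle d_G,|\mathcal Lf|\rangle\le\Sigma/8+\theta$. Lemma 3.1(b) then gives
$$s(q_f)^2\le\Sigma/2+4\theta+4p .$$
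Since $q_f=\widetilde Q-Q$, polarization yields
$$\langle d_G,\mathrm{Cov}(Q,\widetilde Q)\rangle=\tfrac12\big(\Sigma-s(q_f)^2\big)\ge\Sigma/4-2\theta-2p .$$
Combining this with (14) and Lemma 3.1(a),
$$f(x_0)\ge\frac{s(Q)^2}{16}+\left(\frac{s(\widetilde Q)^2}{16}-\frac32\theta\right)-\frac52p .$$
By (15) and completing the square, the term in parentheses is at least $-C\epsilon^2$. Also $s(Q)^2\ge\sigma^2-2p$ by Lemma 3.1(c), and $p\le C\epsilon^2$. Hence $f(x_0)\ge\sigma^2/16-C\epsilon^2$, which is (11).

**MLE baseline.** Now let $f=V^{\widehat\pi_b}-V$ and $\Lambda=\langle d/\mu,D(Q)\rangle$. We first show that
$$|f(x_0)-\Lambda|\le C\epsilon^2\quad\text{on }\mathcal E.\tag{16}$$
Define $h=d_G/(\mu(1+\eta))-d/\mu$, where the first term is zero outside $G$. By Lemma 3.1(a), (8) and (3),
$$f(x_0)-\Lambda=\langle h,D(Q)\rangle+\langle d_G,(\widehat{\mathbb E}-\mathbb E)q_f\rangle+\mathbf Ef(X_\tau).$$
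The second term is at most $C\epsilon^2$ in absolute value, by (5) and Lemma 3.4. So is the third, by Lemma 3.2.

For the first term, $|h|\le2$ and $\mu|h|\le2d_Gu+(d-d_G)$. Hence $\mu h^2\le8du^2+2(d-d_G)$. Lemma 3.1(c), applied to the running maximum of $u(X_t)^2$, and Lemma 3.2 give
$$\langle d,u^2\mathrm{Var}\,Q\rangle\le C\epsilon^2.\tag{17}$$
Thus $\langle\mu,h^2\mathrm{Var}\,Q\rangle\le C\epsilon^2+4p\le C\epsilon^2$, and (4) proves (16).

The variable $N\Lambda$ is a sum of martingale differences bounded by 2. At most $N\mu(x)(1+u(x))$ transitions from $x$ are retained. On $\mathcal E$, the conditional variances therefore sum to at most
$$N\langle d,(1+u)\mathrm{Var}\,Q\rangle\le N(\sigma+C\epsilon)^2,$$
by Cauchy–Schwarz and (17). Apply Freedman's inequality with $\ell=\log(4/\delta')\le2N\epsilon^2$. On $\mathcal E$, outside an event of probability at most $\delta'/2$, we get $|\Lambda|\le\sigma\sqrt{2\ell/N}+C\epsilon^2$. Together with (16), this proves (12).

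**Expectation.** The variable $\Lambda$ does not depend on $\delta'$. It has mean zero, since it is the limit of a bounded martingale started at zero. Applying (16) with $\delta'=e^{-\ell}$ gives
$$\mathbb P\big(|f(x_0)-\Lambda|>C(S+\ell)/N\big)\le e^{-\ell}\qquad(\ell>0).$$
Integrating this tail proves (13). ∎

It remains to check the assumption on $\alpha$. The identity algorithm is $(0,0)$-safe for every input, so $\widetilde\pi_b$ is a safe policy improvement by itself.

More generally, let $\Xi$ be a set of MDPs that contains $M^*$ with probability $1-\delta$. Suppose that $\alpha$ loses at most $\zeta$ against its input in every MDP of $\Xi$. Then $\alpha$ is $(\zeta,\delta)$-safe for every input, because the event $M^*\in\Xi$ does not involve the input. With $\zeta=0$, this covers robust baseline regret minimization [14]. It also covers any rule that replaces its input by a candidate only when the candidate's worst-case value over $\Xi$ exceeds the input's best-case value.

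For SPIBB, whose published analysis concerns the policy that generated the data, we give a direct proof. Let $\widehat\Pi_b$ be the set of policies that agree with $\widehat\pi_b$ on all pairs with $N_{\mathcal D}(x,a)<N_\wedge$. SPIBB returns a maximizer $\widehat\pi_b^*$ of $\rho(\cdot,\widehat M)$ over $\widehat\Pi_b$.

**Proposition 3.6.** *Let $\gamma<1$ and $1\le N_\wedge\le N/(1-\gamma)$. Then SPIBB is $(\zeta,\delta)$-safe for $\widehat\pi_b$, with*
$$\zeta=\frac{8V_{\max}}{1-\gamma}\sqrt{\frac2{N_\wedge}\log\frac{2|\mathcal A|6^S}\delta}-\rho(\widehat\pi_b^*,\widehat M)+\rho(\widehat\pi_b,\widehat M).$$

*Proof.* Let $H=1/(1-\gamma)$, $\ell=\log(2|\mathcal A|6^S/\delta)$ and $\kappa=\sqrt{\ell/(2N_\wedge)}$. For $f\in[-1,1]^{\mathcal X}$, let $\xi_j$ be $r_j+\gamma f(x'_j)$ minus its mean given $(x_j,a_j)$. Let $T_{x,a}$ be the sum of $\xi_j$ over the transitions from $(x,a)$, and let $T_x=\sum_aT_{x,a}$.

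Fix $f$ and $c:\mathcal X\times\mathcal A\to\{-1,0,1\}$, and write $c_j=c(x_j,a_j)$. By Hoeffding's lemma, the partial products of $\exp(\kappa c_j\xi_j-2\kappa^2|c_j|)$ form a supermartingale. So, with probability at least $1-e^{-\ell}$,
$$\sum_jc_j\xi_j\le2\kappa\sum_j|c_j|+\ell/\kappa .$$
Take a union bound over $f\in\{\pm1\}^{\mathcal X}$ and over those $c$ that depend only on $x$ or are supported on one pair. There are at most $2|\mathcal A|6^S$ choices. The inequality is affine in $f$, so it extends to the whole cube. With probability at least $1-\delta$, for all $f$,
$$\sum_x\big(|T_x|-2\kappa N_{\mathcal D}(x)\big)_+\le\frac\ell\kappa,\qquad\frac{|T_{x,a}|}{N_{\mathcal D}(x,a)}\le4\kappa\ \text{ if }N_{\mathcal D}(x,a)\ge N_\wedge.\tag{18}$$

Let $\pi\in\widehat\Pi_b$. In $\widehat M$ it only meets recorded states and pairs. Let $\widehat d$ be its discounted state occupancy there, and let $w(x)=\widehat d(x)/N_{\mathcal D}(x)$. The flow equations of $\widehat d$ and of the dataset are
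$$\widehat d(x)=\mathbb 1(x=x_0)+\gamma\sum_{j:x'_j=x}\frac{\widehat d(x_j)\pi(a_j|x_j)}{N_{\mathcal D}(x_j,a_j)},\qquad N_{\mathcal D}(x)=N\mathbb 1(x=x_0)+\sum_{j:x'_j=x}1 .$$
Each fraction equals $w(x_j)$ if its pair has count below $N_\wedge$, and is at most $H/N_\wedge$ otherwise. So $w(x)$ is an average of numbers bounded by $\max(1/N,\,H/N_\wedge,\,\gamma\max w)$. It follows that $\max w\le H/N_\wedge$.

With $f=V^\pi$, subtracting the Bellman equations gives
$$\rho(\pi,\widehat M)-\rho(\pi)=\sum_xw(x)T_x+\sum_{x,a}\widehat d(x)(\pi-\widehat\pi_b)(a|x)\frac{T_{x,a}}{N_{\mathcal D}(x,a)} ,$$
where the sums run over recorded states and pairs. By (18), the first sum is at most $2\kappa H+H\ell/(\kappa N_\wedge)=4\kappa H$ in absolute value. The second is at most $8\kappa H$, and it vanishes for $\pi=\widehat\pi_b$. The errors for $\widehat\pi_b^*$ and $\widehat\pi_b$ thus total at most $16\kappa H$, which is the first term of $\zeta$. ∎

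### 3.2 Theorem 3.5 discussion

The table compares bounds on the loss of the estimated baseline. Here $\ell=\log(1/\delta')$ and constants are omitted. The row for [6] specializes their bound to tabular policies and also omits logarithmic factors.

| Result | Guarantee | Loss |
|---|---|---|
| Simão et al. [19] | high probability | $\frac{R_{\max}}{1-\gamma}\sqrt{(S\lvert\mathcal A\rvert+\ell)/N}$ |
| Foster et al. [6] | high probability, finite horizon | $\sigma\sqrt{(S\lvert\mathcal A\rvert+\ell)/N}+V_{\max}(S\lvert\mathcal A\rvert+\ell)/N$ |
| MLE baseline, (12) | high probability | $\sigma\sqrt{\ell/N}+V_{\max}(S+\ell)/N$ |
| **Tilted baseline, (11)** | high probability | $V_{\max}(S+\ell)/N$ |
| Rajaraman et al. [15] | expectation, finite horizon | $V_{\max}S\log N/N$ |
| MLE baseline, (13) | expectation | $V_{\max}S/N$ |

The fast rate comes from a balance between two effects. Sampling noise in the actions costs about $\sigma\epsilon$, while tilting gains about $\sigma^2/V_{\max}$. Whatever the value of $\sigma$, the net loss is at most of order $V_{\max}\epsilon^2$. The same balance between a linear and a quadratic term underlies offset complexities in regression [11]. When $\sigma>0$ and $N$ exceeds a constant times $V_{\max}^2(S+\ell)/\sigma^2$, (11) guarantees a strict improvement over the unknown baseline.

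The setting of [15] has $S_0$ states, horizon $H$, rewards in $[0,1]$ and time-dependent policies. It corresponds to $\gamma=1$, $S=S_0H+1$ and $V_{\max}=H$, and their Mimic-Emp policy is $\widehat\pi_b$. Inequality (13) bounds its expected loss by $CS_0H^2/N$. This removes the factor $\log N$ and matches their lower bound.

The theorem also covers continuing tasks in which recording stops independently after each transition with probability $1-\gamma$. In that case $\mu=d$ and $(Z_t)$ has kernel $\gamma K$, and the proofs of the four lemmas and the theorem are otherwise unchanged.

## 4 Worst-Case Analysis

We show that the rate in (11) is optimal, that the rewards are needed to reach it, and that safety for the true baseline is not a sufficient assumption on $\alpha$.

### 4.1 Arbitrary algorithms

The following construction adapts the missing-mass argument of [15] to observed rewards and to high-probability guarantees. Related lower bounds with observed rewards appear in [16].

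**Proposition 4.1.** *Let $S\ge2$, $|\mathcal A|\ge2$, $\gamma\in[1/2,1)$, $\delta<1/4$ and $V_{\max}=R_{\max}/(1-\gamma)$. For every algorithm that maps $\mathcal D$ to a policy $\pi$, there are an MDP and a baseline such that, with probability greater than $\delta$,*
$$\rho(\pi_b)-\rho(\pi)\ge\frac{V_{\max}}{60}\min\left(1,\frac{S+\log(1/\delta)}N\right).$$

*Proof.* Let $m=S-1$ and $\lambda\in(0,1]$. From $x_0$, every action gives reward zero, moves to each state $k\in\{1,\dots,m\}$ with probability $\lambda/m$, and terminates otherwise. In state $k$, every action stays in $k$ with probability $\gamma$ and terminates otherwise. One action $a_k^\star$ pays $R_{\max}$ and the others pay $-R_{\max}$. The baseline plays a fixed action in $x_0$ and $a^\star_k$ in state $k$. Then
$$\rho(\pi_b)-\rho(\pi)=\frac{2\gamma}{1+\gamma}V_{\max}\frac\lambda m\sum_k\big(1-\pi(a_k^\star|k)\big).$$

Draw the $a_k^\star$ independently and uniformly from two fixed actions. Let $m'$ be the number of unvisited states. Given $\mathcal D$ and $\pi$, the sum over these states is symmetric about a mean of at least $m'/2$. So the loss is at least $V_{\max}\lambda m'/(3m)$ with conditional probability at least $1/2$.

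For $\lambda=\min(1,m/(4N))$, Markov's inequality gives $\mathbb P(m'\ge m/2)\ge1/2$. The loss is then at least $V_{\max}\min(\frac16,\frac S{48N})$ with probability at least $1/4>\delta$.

For $\lambda=\min(1/2,\log(1/\delta)/(4N))$, we have $\mathbb P(m'=m)\ge e^{-2\lambda N}\ge\sqrt\delta$. The loss is then at least $V_{\max}\min(\frac16,\frac{\log(1/\delta)}{12N})$ with probability at least $\sqrt\delta/2>\delta$.

The larger of these two losses is at least the claimed one. By averaging, some fixed choice of the $a_k^\star$ attains it with probability greater than $\delta$. ∎

An algorithm that knows the baseline can lose nothing by returning it. With (11) and the trivial bound $2V_{\max}$, the minimax cost of not knowing the baseline is therefore
$$\Theta\Big(V_{\max}\min\big(1,(S+\log(1/\delta))/N\big)\Big).$$

### 4.2 Estimates that ignore the rewards

The next statement is a two-action version of the $N^{-1/2}$ obstruction in [6].

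**Proposition 4.2.** *Let $\delta<1/4$. For every estimate computed without the rewards, there is a one-step problem on which it loses at least $\frac{V_{\max}}2\min\big(1,\sqrt{\log(1/(4\delta))/N}\big)$ with probability at least $\delta$.*

*Proof.* Let $h=\frac14\min(1,\sqrt{\log(1/(4\delta))/N})$. The baseline plays an action of reward $V_{\max}$ with probability $1/2+h$, and an action of reward $-V_{\max}$ otherwise. Consider the two possible labelings of these actions. The Kullback–Leibler divergence between the laws of the action sequence is $2Nh\log\frac{1+2h}{1-2h}\le16Nh^2$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. So under one labeling, with probability at least $\frac14e^{-16Nh^2}\ge\delta$, the estimate gives the good action probability at most $1/2$. It then loses at least $2hV_{\max}$. ∎

The leading constant in (12) is also sharp. Take a one-step problem with a uniform baseline over two actions of rewards $\pm\sigma$. The error of $\widehat\pi_b$ is $\sigma$ times an average of $N$ random signs. By the central limit theorem, the ratio of its $(1-\delta')$-quantile to $\sigma\sqrt{2\log(4/\delta')/N}$ tends to one as $N\to\infty$ and then $\delta'\to0$.

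### 4.3 The assumption on the algorithm

Let $\alpha$ return its input, except when all three of the following conditions hold:

- every recorded trajectory has length one;
- the input equals $\widehat\pi_b$;
- the input gives probability at least $1/4$ to each of two actions in $x_0$.

In that case, $\alpha$ returns the recorded action with the lowest empirical reward.

With input $\pi_b$, the exception requires a binomial variable with parameter in $[1/4,3/4]$ to equal its mean. So $\alpha$ is $(0,O(N^{-1/2}))$-safe for $\pi_b$ in every MDP. Now give it the input $\widehat\pi_b$ on the one-step problem with rewards $\pm1$ and a uniform baseline. It loses 1 with probability tending to one, whereas (1) tends to zero. Safety for the true baseline therefore does not transfer to an estimate in general.

## 5 Conclusion

In finite MDPs, the minimax cost of an unknown baseline is of order $V_{\max}(|\mathcal X|+\log(1/\delta))/N$, and one advantage-weighted correction of the MLE baseline attains it. The uncorrected MLE is optimal in expectation, but fluctuates at the scale $\sigma/\sqrt N$. Theorem 3.5 and Proposition 3.6 also give a complete guarantee for SPIBB with the MLE baseline.

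Several questions remain. We have not computed the constant $C$, which a numerical safety certificate would require, and we have not evaluated the tilted baseline empirically. We verified the assumption on $\alpha$ for robust algorithms with either estimate and for SPIBB with the MLE, but not for SPIBB with the tilted estimate or for Soft-SPIBB. Finally, our proofs use the finite dimension of the space of value functions, and we do not know whether the fast rate extends to general function approximation.
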